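# Mechanism design for resource allocation beyond max-min: one mechanism for all symmetric concave welfare functions

Claude

*Autonomous unpublished manuscript*

## Abstract

In the resource allocation model of Liu, Liu and Tang, agents pool privately held resources, may hide part of them, and cannot be paid. The max-min objective can be optimized truthfully in this model. We study all symmetric concave objectives that are nonnegative, continuous and nondecreasing. We assume that the feasible utility vectors form a convex, downward closed set, as they do when lotteries and free disposal are allowed.

We give a single group strategy-proof mechanism that is nearly optimal for all these objectives at once. On every instance, it is within the harmonic number $H_n$ of the best value that strategy-proof mechanisms can guarantee on that instance across all environments. The factor $H_n$ is optimal.

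A black-box variant makes $n$ optimization calls. It yields a formula, accurate up to $H_n$, for the optimal approximation ratio of each objective. For the $p$-mean, that ratio is exactly $n$ when $0\le p\le1$, and $\Theta(n^{1/(1-p)})$ for fixed $p<0$. In network route allocation with $n$ downloading users and any number of forwarding nodes, the optimal group strategy-proof ratio for total delay is $\Theta(\sqrt n)$.

## 1 Introduction

Algorithmic mechanism design [13] compares what an algorithm achieves with what a truthful mechanism achieves. Liu, Liu and Tang [11] made this comparison in a setting without money, where an agent's type is the resource she contributes and her only way to lie is to report less of it.

They showed that an optimal max-min algorithm becomes group strategy-proof once every utility is lowered to the max-min value. This can discard almost all the welfare, since one badly placed agent holds everyone down. They asked whether max-min can be combined with better welfare, and what happens when randomization is allowed. Behind both lies a more general question:

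*When resources are private and money is unavailable, how well can a given objective be optimized truthfully, and by which reduction?*

We answer it, up to a harmonic factor, for all symmetric concave welfare functions.

### Main results

Throughout, utilities are nonnegative and feasible sets are compact, convex and downward closed. Objectives are the welfare functions of Definition 4, evaluated on expected utilities. We write $H_n=1+\frac12+\dots+\frac1n$.

1. **One mechanism for all objectives.** For each group of agents, compute the largest average utility that the pooled resources could give that group. Give each agent the least of these numbers over the groups containing her, divided by $H_n$.

   This is feasible and group strategy-proof. For every instance and every objective, it is within $H_n$ of what strategy-proof mechanisms can guarantee on that instance in the worst environment containing it. The competing mechanisms may be tailored to the instance, the objective and the environment. No smaller factor is possible (Theorem 1).

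2. **Black-box reductions.** Let $h_i(x)$ be the least average of $x$ over a group containing $i$. The optimal ratio for an objective $w$ lies between
$$R(w)=\sup_x\frac{w(x)}{w(h(x))}\qquad\text{and}\qquad H_nR(w),$$
and both ends are attained. One reduction with $n$ oracle calls gives the upper bound for all $w$. The lower bound loses at most a factor 5 for single-parameter agents (Theorems 2 and 3). For power means we remove the harmonic factor (Theorem 4):

   | Objective | Max-min mechanism of [11] | Optimal ratio |
   |---|---|---|
   | $p$-mean, fixed $p=-q<0$ | $n^{1/q}$ | $\Theta(n^{1/(1+q)})$ |
   | harmonic mean | $n$ | between $\sqrt n/4$ and $\sqrt n$ |
   | $p$-mean, $0\le p\le 1$ (Nash to utilitarian) | unbounded | exactly $n$ |

3. **Application.** In network route allocation with $n$ downloading users, an individually rational, group strategy-proof mechanism comes within $\sqrt n$ of the least total delay of an individually rational flow. On some networks with additional forwarding nodes, no group strategy-proof mechanism beats $(\sqrt n-1)/4$ (Theorem 5).

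### Related work

The closest work is [11], which gives exact reductions for max-min objectives and, under further conditions, for serial optimization. We know of no earlier tight bounds for other objectives in its general model. Manipulation by hiding or destroying endowments goes back to Aumann and Peleg [1] and Postlewaite [14].

Group strategy-proofness in this model corresponds to the monotonicity axiom of bargaining theory. Kalai [9] showed that monotonicity, symmetry and weak Pareto efficiency force equal utilities; see also [5, 12, 16]. Theorem 1 describes what becomes possible when efficiency is dropped. Our impossibility proofs use the classical step of enlarging a problem until it is symmetric. The additional difficulty is that strategy-proofness protects only the agent whose report causes the enlargement.

Goel and Meyerson [7] approximate all symmetric concave objectives simultaneously without incentives, with a factor that depends on the spread of the utilities. The maximum welfare of a group is a familiar upper bound in fair division, where it defines the anticore [2]. The harmonic sum in Lemma 2 resembles summability arguments in cost sharing [15]. Scaling a target and writing it as a lottery follows Lavi and Swamy [10].

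For private valuations, Cole, Gkatzelis and Goel [6] approximate Nash welfare within a constant by discarding resources. Theorem 4 shows that private resources behave very differently. With money, there are both general reductions [3] and query lower bounds for reductions [4]. Our lower bounds hold regardless of running time.

## 2 The resource allocation problem

We use the model of [11], describing each outcome by the utilities it gives. The agents are $N=\{1,\dots,n\}$, with $n\ge2$.

**Definition 1.** A *region* is a nonempty compact convex set $F\subseteq\mathbb R^n_+$ such that $0\le x'\le x\in F$ implies $x'\in F$. For a compact $X\subseteq\mathbb R_+^n$, we write $\langle X\rangle$ for the least region containing $X$.

Thus $\langle x\rangle$ is the box below $x$, and $\langle\emptyset\rangle=\{0\}$. A permutation $\pi$ acts by $(\pi x)_{\pi(k)}=x_k$, and we call $\pi F$ a *relabeling* of $F$.

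Convexity holds for divisible allocations such as flows. It also holds whenever lotteries are allowed, so our lower bounds cover randomized mechanisms that are truthful in expectation. Downward closure is the continuity assumption of [11], applied at every outcome.

**Definition 2.** An *environment* consists of partially ordered type sets $S_1,\dots,S_n$, a set of public inputs $\theta$, and a region $F(s,\theta)$ for each input, such that $F(s',\theta)\subseteq F(s,\theta)$ whenever $s'\le s$. It is *single-parameter* if each $S_i$ is a set of reals with the usual order. A *mechanism* selects a point $u(s,\theta)\in F(s,\theta)$.

**Definition 3.** A mechanism is *strategy-proof* (SP) if $u_i(s_i',s_{-i},\theta)\le u_i(s,\theta)$ whenever $s_i'\le s_i$. It is *group strategy-proof* if $u(s',\theta)\le u(s,\theta)$ whenever $s'\le s$.

**Definition 4.** A *welfare function* is a continuous, nondecreasing, concave and symmetric function $w:\mathbb R_+^n\to\mathbb R_+$ that is not identically zero.

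Every welfare function satisfies $w(\lambda x)\ge\lambda w(x)$ for $0\le\lambda\le1$. One example is the sum $L_k(x)$ of the $k$ smallest coordinates. Another is the power mean $M_p(x)=(\frac1n\sum_i x_i^p)^{1/p}$ for $p\le1$, where $M_0$ is the geometric mean, or Nash welfare.

**Definition 5.** The *optimal ratio* $\rho(w)$ is the infimum of all $\alpha$ such that every environment has an SP mechanism with
$$\alpha\, w(u(s,\theta))\ge\max_{x\in F(s,\theta)}w(x)\quad\text{at every input.}$$
We write $\rho_1(w)\le\rho(w)$ for the same quantity over single-parameter environments.

The *guarantee* $G_w(F)$ is the supremum of all $g$ such that every environment has an SP mechanism with $w(u(s,\theta))\ge g$ at every input whose region is a relabeling of $F$.

The mechanisms in the definition of $G_w(F)$ may perform arbitrarily badly on all other regions.

Write $\sigma_F(y)=\max_{x\in F}y\cdot x$. We test feasibility with the following standard fact.

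**Lemma 1.** *A vector $u\ge0$ lies in a region $F$ if and only if $y\cdot u\le\sigma_F(y)$ for all $y\ge0$.*

*Proof.* Necessity is clear. If $u\notin F$, some $y\in\mathbb R^n$ has $y\cdot u>\sigma_F(y)$. Replacing $y$ by its positive part does not decrease the left side. It leaves the right side unchanged, since $F$ is downward closed. ∎

## 3 All welfare functions at once

**Definition 6.** For a region $F$, a group $T\subseteq N$ and an agent $i$, let
$$W_T(F)=\max_{x\in F}\sum_{j\in T}x_j,\qquad U_i(F)=\min_{T\ni i}\frac{W_T(F)}{|T|}.$$

> **Mechanism 1: The per-capita mechanism**
>
> 1. On input $(s,\theta)$, let $F=F(s,\theta)$.
> 2. Give each agent $i$ the utility $U_i(F)/H_n$.

**Theorem 1.**

*(a) Mechanism 1 is feasible and group strategy-proof.*

*(b) For every region $F$ and welfare function $w$, we have $G_w(F)\le w(U(F))$. Hence the output $u$ of Mechanism 1 satisfies $w(u)\ge G_w(F)/H_n$ for all $w$ simultaneously.*

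*(c) For every $\alpha<H_n$, there is a region $F$ in which no point $u$ satisfies $\alpha\, w(u)\ge G_w(F)$ for all $w$.*

We need two lemmas. The first gives feasibility.

**Lemma 2.** *Let $c_1,\dots,c_n\ge0$ have sum at most 1, and put $\varphi^c_i(F)=\min_{T\ni i}c_{|T|}W_T(F)$. Then $\varphi^c(F)\in F$, and selecting $\varphi^c(F(s,\theta))$ is group strategy-proof.*

*Proof.* Fix $y\ge0$ and number the agents so that $y_1\ge\dots\ge y_n$. Every $x\ge0$ satisfies $y_k(x_1+\dots+x_k)\le y\cdot x$, so
$$y_k\,W_{\{1,\dots,k\}}(F)\le\sigma_F(y).\tag{1}$$
Using the group $\{1,\dots,k\}$ for agent $k$ gives $y\cdot\varphi^c(F)\le\sum_kc_k\sigma_F(y)\le\sigma_F(y)$. Lemma 1 gives feasibility. Each $W_T(F)$ is nondecreasing in $F$, which gives group strategy-proofness. ∎

The second lemma shows that individual incentives alone impose the ceiling $U(F)$. The idea is that any agent can enlarge the region, and the mechanism cannot tell who did.

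**Lemma 3.** *For every region $F$ and $\varepsilon>0$, there are an environment and a finitely supported random triple $(s,\theta,\pi)$ with $F(s,\theta)=\pi F$ such that every SP mechanism satisfies*
$$\mathbb E\,u_{\pi(k)}(s,\theta)\le U_k(F)+\varepsilon\qquad\text{for all }k.$$

*Proof.* There is one resource for each pair $(k,j)\in N\times N$. Types lie in $\{0,\dots,K\}^{N\times N}$, ordered coordinatewise, and the public input is a vector $\theta\in\mathbb Z^{N\times N}$ of thresholds. A pair is *open* if the total reported amount of its resource reaches its threshold. A permutation $\pi$ is open if all pairs in $E_\pi=\{(k,\pi(k)):k\in N\}$ are open. Put
$$F(s,\theta)=\Big\langle\bigcup_{\pi\text{ open}}\pi F\Big\rangle .$$
This is nondecreasing in $s$. All utilities are at most $W_N(F)$.

Fix an SP mechanism. For $E\subseteq N\times N$, let $\theta_E(s)=\sum_is_i+\mathbf 1-\mathbf 1_E$. At the input $(s,\theta_E(s))$, exactly the pairs of $E$ are open. Let $\bar u(E)$ be the mean of $u(s,\theta_E(s))$ over uniformly random $s$.

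Let $E\subseteq E'$ and $i\in N$. Adding $\mathbf 1_{E'\setminus E}$ to $s_i$ gives a profile $s'$ with $\theta_{E'}(s')=\theta_E(s)$. By SP, agent $i$ does not lose from this change. The map $s\mapsto s'$ is injective, and it leaves the type space with probability at most $n^2/(K+1)$. Choosing $K$ with $n^2W_N(F)/(K+1)\le\varepsilon$, we get
$$\bar u_i(E)\le\bar u_i(E')+\varepsilon.\tag{2}$$

Now draw $\pi$ and $s$ uniformly and independently, and set $\theta=\theta_{E_\pi}(s)$. Then $F(s,\theta)=\pi F$. Fix $k$, and let $Q\ni k$ attain the minimum defining $U_k(F)$. For a group $T$ with $|T|=|Q|$, let
$$E^T=(Q\times T)\cup\big((N\setminus Q)\times(N\setminus T)\big).$$
The permutations open under $E^T$ are exactly those mapping $Q$ to $T$. Hence $\sum_{j\in T}\bar u_j(E^T)\le W_Q(F)$.

Conditioned on $\pi(Q)=T$, we have $E_\pi\subseteq E^T$, and $\pi(k)$ is uniform on $T$. By (2), the conditional mean of $\bar u_{\pi(k)}(E_\pi)$ is at most $W_Q(F)/|Q|+\varepsilon$. Averaging over $T$ finishes the proof. ∎

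*Proof of Theorem 1.* For (a), apply Lemma 2 with $c_k=1/(kH_n)$.

For (b), take any SP mechanism in the environment of Lemma 3. Symmetry, concavity and monotonicity of $w$ give
$$\mathbb E\,w(u)=\mathbb E\,w(\pi^{-1}u)\le w(\mathbb E\,\pi^{-1}u)\le w(U(F)+\varepsilon\mathbf 1).$$
So some input whose region is a relabeling of $F$ has welfare at most $w(U(F)+\varepsilon\mathbf 1)$. Letting $\varepsilon\to0$ proves $G_w(F)\le w(U(F))$. Finally, $w(U(F)/H_n)\ge w(U(F))/H_n$.

For (c), fix $0<\varepsilon<1$ and $K\ge n/\varepsilon$, and let
$$F=\Big\{x\ge0:\sum_jx_j/K^j\le1\Big\}.$$
Then $W_T(F)=K^{\max T}$. Given $k$, apply Lemma 2 with $c_l=(1-\varepsilon)/k$ for $l\le k$ and $c_l=\varepsilon/n$ for $l>k$.

Let $j\ge k$ and $T\ni j$. If $|T|\le k$, then $c_{|T|}W_T(F)\ge(1-\varepsilon)K^k/k$. If $|T|>k$, then $c_{|T|}W_T(F)\ge(\varepsilon/n)K^{k+1}\ge K^k$. So at most $k-1$ coordinates of $\varphi^c(F)$ are below $(1-\varepsilon)K^k/k$. Since $\varphi^c$ commutes with relabeling,
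$$G_{L_k}(F)\ge(1-\varepsilon)K^k/k .$$
On the other hand, every $u\in F$ satisfies
$$\sum_k\frac{L_k(u)}{K^k}\le\sum_ju_j\sum_{k\ge j}K^{-k}\le\frac1{1-1/K}.$$
If $\alpha L_k(u)\ge G_{L_k}(F)$ for all $k$, it follows that $\alpha\ge(1-\varepsilon)(1-1/K)H_n$. This tends to $H_n$ as $\varepsilon\to0$. ∎

Lemma 3 also allows a comparison agent by agent, with no objective at all.

**Corollary 1.** *Let $\varphi$ select a point $\varphi(F)\in F$ from every region, with $\varphi(\pi F)=\pi\varphi(F)$. If $\varphi$ is SP in every environment, then $\varphi(F)\le U(F)$ for all $F$. So Mechanism 1 always gives every agent at least $1/H_n$ of what $\varphi$ gives her.*

*Proof.* In Lemma 3, this mechanism has $u_{\pi(k)}=\varphi_k(F)$. Let $\varepsilon\to0$. ∎

## 4 A black-box reduction

Mechanism 1 takes a minimum over exponentially many groups. We now replace it by $n$ optimization calls.

**Definition 7.** Continuous nondecreasing functions $g_1,\dots,g_n:\mathbb R^n_+\to\mathbb R_+$ are *compatible scores* if, for all $x^1,\dots,x^n\in\mathbb R_+^n$,
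$$(g_1(x^1),\dots,g_n(x^n))\in\langle x^1,\dots,x^n\rangle .$$

> **Mechanism 2: A reduction from compatible scores**
>
> 1. For each $i$, call an algorithm to find $x^i\in F(s,\theta)$ maximizing $g_i$. Put $t_i=g_i(x^i)$.
> 2. Solve a linear program for a probability vector $\lambda$ with $\sum_j\lambda_jx^j\ge t$.
> 3. Mix the $n$ outcomes with weights $\lambda$, and lower each agent's utility to $t_i$.

Compatibility makes Step 2 feasible. Each $t_i$ is a maximum over $F(s,\theta)$, so the mechanism is group strategy-proof. The max-min mechanism of [11] is the case $g_i(x)=\min_jx_j$.

Define
$$h_i(x)=\min_{T\ni i}\frac1{|T|}\sum_{j\in T}x_j,\qquad R(w)=\sup_{x:\,w(x)>0}\frac{w(x)}{w(h(x))}.$$
Since $x/n\le h(x)\le x$, we have $1\le R(w)\le n$.

**Theorem 2.** *Every welfare function satisfies $R(w)\le\rho(w)\le H_nR(w)$. Mechanism 2 with $g_i=h_i/H_n$ has ratio at most $H_nR(w)$ for all $w$ simultaneously.*

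*Proof.* For $F'=\langle x^1,\dots,x^n\rangle$ we have $h_i(x^i)\le U_i(F')$, so the scores are compatible by Theorem 1(a). The output satisfies $u\ge h(x)/H_n$ for every feasible $x$. Hence $w(u)\ge w(x)/(H_nR(w))$.

Conversely, $U(\langle x\rangle)=h(x)$. Definition 5 and Theorem 1(b) give
$$w(x)/\rho(w)\le G_w(\langle x\rangle)\le w(h(x)).\qquad∎$$

The calls in Step 1 are tractable, because
$$h_i(x)\ge t\iff x_i-t\ge\sum_{j\ne i}\max(t-x_j,0).$$
In words, $h_i(x)$ is what agent $i$ would keep if she used her own utility to lift every poorer agent to her final level. When $F$ is given by a linear program, each call is therefore a linear program with $O(n)$ additional variables and constraints. For rational polytopes of polynomial facet complexity, an exact algorithm for weighted utilitarian welfare also suffices, by the equivalence of optimization and separation [8].

**Corollary 2.** *On every region $F$, the mechanism of Theorem 2 satisfies $w(u)\ge G_w(F)/H_n^2$ for every welfare function $w$.*

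*Proof.* By the minimax theorem, $\max_Fh_i=\sigma_F(y)$ for some convex combination $y$ of the vectors $\mathbf 1_T/|T|$ with $T\ni i$. The entries of $y$ sum to 1, and $y_i$ is a largest entry. Number the agents so that $i=1$ and $y$ is nonincreasing. By (1), $ky_kU_i(F)\le\sigma_F(y)$. Dividing by $k$ and summing gives $U_i(F)\le H_n\max_Fh_i$. Thus $u\ge U(F)/H_n^2$, and Theorem 1(b) applies. ∎

### Single-parameter agents

Lemma 3 uses $n^2$ kinds of resource. For the lower bound in Theorem 2, one kind suffices up to a constant.

**Theorem 3.** *Every welfare function satisfies $\rho_1(w)\ge R(w)/5$.*

*Proof.* Fix $x$ with $x_1\le\dots\le x_n$. We write $\|s\|$ for the sum of the coordinates of $s$. All $o(1)$ terms refer to $K\to\infty$ with $n$ and $x$ fixed, and are uniform over mechanisms.

*The environment.* For $0\le t\le\lfloor\log_2n\rfloor$, let $B_t=\{2^t,\dots,2^{t+1}-1\}\cap N$ and $n_t=|B_t|$. Choose intervals $I_t$ of $K^{t+1}$ consecutive positive integers, with $I_t$ lying entirely above $I_{t+1}$. Every type set is $\bigcup_tI_t$, and $\theta$ is an integer.

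Call a profile *balanced* if exactly $n_t$ of its coordinates lie in $I_t$, for each $t$. An outcome at $(s,\theta)$ consists of a balanced $z\le s$ with $\|z\|=\theta$ and a ranking of the agents by nonincreasing $z$. The agent of rank $k$ gets $x_k$. Let $F(s,\theta)$ be the least region containing these utility vectors. It is nondecreasing in $s$, and all utilities are at most $x_n$.

Fix an SP mechanism. Draw a uniformly random balanced $s$ and set $\theta=\|s\|$, which forces $z=s$. With probability $1-o(1)$ the coordinates of $s$ are distinct, and the region is then a relabeling of $\langle x\rangle$. Conditioned on this event, let $v_k$ be the mean utility of the agent of rank $k$. Clearly $v_k\le x_k$. We claim that for $k\in B_b$, $t<b$ and $m=2^{t+1}-1$,
$$v_k\le x_m+\frac{x_k}{2^t+1}+o(1).\tag{3}$$

*Hiding one agent.* Partition the agents uniformly into classes of sizes $n_0,n_1,\dots$, except that class $t$ has one extra member and class $b$ has one fewer. Call class $t$ the group $T$, so that $|T|=2^t+1$. Draw each $\hat s_j$ independently and uniformly from the interval of $j$'s class. Independently, draw $y\in I_b$ and $i\in T$ uniformly, and put $s=(y,\hat s_{-i})$.

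Then $s$ is a uniformly random balanced profile. Given $s$, the agent $i$ is uniform among the $n_b$ agents with types in $I_b$. Let $\operatorname{rk}(y)=|\{j:\hat s_j>y\}|$. This count includes $i$, so it equals the rank of $i$ in $s$ when $s$ has no ties. Therefore
$$\Pr[\operatorname{rk}(y)=k]=\frac1{n_b}+o(1),\qquad v_k=n_b\,\mathbb E\big[u_i(s,\|s\|)\,\mathbf 1_{\operatorname{rk}(y)=k}\big]+o(1).\tag{4}$$

Let $a=\max I_t$, $\Delta=|I_t|$ and $\theta(y)=\|\hat s\|-a+y$. Put $y'=y+a-\hat s_i$. Then $\|s\|=\theta(y')$, and SP gives
$$u_i(s,\|s\|)\le u_i(\hat s,\theta(y')).$$
We have $0\le y'-y<\Delta\le|I_b|/K$. So, given $(\hat s,i)$, the laws of $y$ and $y'$ are within total variation distance $1/K$.

Let $\mathcal G$ be the event that no coordinate of $\hat s$ is within distance $\Delta$ of $y$. It has probability $1-o(1)$, and it implies $\operatorname{rk}(y')=\operatorname{rk}(y)$. We may thus first replace $\operatorname{rk}(y)$ by $\operatorname{rk}(y')$, and then replace $y'$ by $y$ throughout, at a cost of $o(1)$. Given $(\hat s,y)$, the agent $i$ is uniform on $T$. Hence
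$$v_k\le\frac{n_b}{|T|}\,\mathbb E\Big[\sum_{j\in T}u_j(\hat s,\theta(y))\,\mathbf 1_{\operatorname{rk}(y)=k}\Big]+o(1).\tag{5}$$

*Bounding the group.* Suppose that $\mathcal G$ holds and $\operatorname{rk}(y)=k$. Consider an outcome $z$ at $(\hat s,\theta(y))$. Exactly $m+1$ agents, including all of $T$, have $\hat s_j\in I_0\cup\dots\cup I_t$. Since $z\le\hat s$ is balanced, $m$ of them occupy the first $m$ ranks. So at most one member $j$ of $T$ has rank greater than $m$.

As $\|\hat s-z\|=a-y$, this member has $z_j\ge\hat s_j-a+y>y-\Delta$. Her rank is at most
$$|\{l:z_l\ge z_j\}|\le|\{l:\hat s_l>y-\Delta\}|=k.$$
The group $T$ therefore receives at most $2^tx_m+x_k$ in every outcome, and so throughout the region. Together with (4) and (5), this proves (3).

*Comparing with $h$.* Take a smallest group attaining $h_k(x)$, and let its size be $\ell+1$. If $\ell=0$, then $v_k\le x_k=h_k(x)$.

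Otherwise each member $j\ne k$ has $x_j<h_k(x)$, since dropping her must raise the average. Hence $x_\ell<h_k(x)\le x_k$ and $\ell<k$. Also $x_k\le(\ell+1)h_k(x)$. Choose $t$ with $2^{t+1}\le\ell+1<2^{t+2}$. Then $t<b$ and $m\le\ell$, so (3) gives $v_k\le5h_k(x)+o(1)$.

By symmetry and concavity, some input with optimum $w(x)$ has welfare at most $w(v)\le5w(h(x))+o(1)$. Let $K\to\infty$ and take the supremum over $x$. ∎

## 5 Power means

For power means, scores fitted to the objective remove the harmonic loss.

**Theorem 4.** *For $0\le p\le1$, we have $\rho_1(M_p)=\rho(M_p)=n$. For $q>0$,*
$$2^{-1-1/q}\,n^{1/(1+q)}\le\rho_1(M_{-q})\le\rho(M_{-q})\le n^{1/(1+q)}.$$
*The upper bounds are achieved by group strategy-proof mechanisms.*

For negative exponents, the reduction only calls an algorithm for a weighted version of the same objective. The Nash case needs one more construction.

**Lemma 4.** *For each large integer $K$, there is a single-parameter environment with the following property. Every SP mechanism has an input with region $\langle x\rangle$, where the $x_i$ are distinct powers of $K$, at which $\sum_iu_i/x_i\le1+o(1)$ as $K\to\infty$.*

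*Proof.* Types lie in $\{1,\dots,K+1\}$, and $\theta$ is an integer. An outcome is an integer vector $0\le z\le s$ with $\|z\|=\theta$, and it gives agent $j$ the utility $K^{-z_j}$. Let $\eta_j(s,\theta)=K^{s_j}u_j(s,\theta)$.

When $\theta=\|s\|$, the region is $\langle x\rangle$ with $x_j=K^{-s_j}$. When $\theta=\|s\|-1$, every outcome is $s-e_l$ for some unit vector $e_l$, so $\sum_j\eta_j\le K+n-1$. SP gives
$$\eta_i(s,\|s\|)\le\eta_i(s+e_i,\|s\|)/K.$$
Sum this over all $i$ and all $s\in\{1,\dots,K\}^n$ with distinct coordinates. The right sides total at most $(K+1)^n(K+n-1)/K$. There are $(1-o(1))K^n$ such profiles, so one of them has the required bound. ∎

*Proof of Theorem 4.* **Upper bounds.** The scores $g_i(x)=x_i/n$ are compatible and give ratio $n$ for every welfare function.

For $q>0$, put $\beta=1/(1+q)$ and $\kappa=n^\beta$. Define
$$\omega_{ij}=\beta\,\mathbf 1_{i=j}+\frac{1-\beta}n,\qquad g_i(x)=\frac1\kappa\Big(\sum_j\omega_{ij}x_j^{-q}\Big)^{-1/q},$$
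with $g_i(x)=0$ if $x$ has a zero coordinate.

To check compatibility, take a nonzero $y\ge0$, scaled so that the numbers $a_j=y_j^{1-\beta}$ sum to 1. Since $q\beta=1-\beta$, Hölder's inequality gives, for positive $x$,
$$\sum_j\omega_{ij}^\beta a_j=\sum_j(\omega_{ij}x_j^{-q})^\beta(y_jx_j)^{1-\beta}\le\Big(\frac{y\cdot x}{\kappa\, g_i(x)}\Big)^{1-\beta}.$$
Concavity of $t\mapsto t^\beta$ gives $\omega_{ij}^\beta\ge\beta\mathbf 1_{i=j}+(1-\beta)/\kappa$. So the left side is at least
$$\beta a_i+\frac{1-\beta}\kappa\ge a_i^\beta\kappa^{-(1-\beta)},$$
by the weighted AM–GM inequality. Rearranging gives $y_ig_i(x)\le a_i\,(y\cdot x)$, which also holds when $g_i(x)=0$. Thus $\sum_iy_ig_i(x^i)\le\max_iy\cdot x^i$, and Lemma 1 proves compatibility.

Each column of $\omega$ sums to 1. So the output of Mechanism 2 satisfies, for every positive feasible $x$,
$$\sum_iu_i^{-q}\le\sum_ig_i(x)^{-q}=\kappa^q\sum_jx_j^{-q}.$$
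Its ratio is therefore at most $\kappa$.

**Lower bounds.** For $p=0$, Lemma 4 and the AM–GM inequality give $M_0(u)/M_0(x)\le(1+o(1))/n$.

For $p\ne0$, use types in $\{0,1\}$. An outcome chooses $k$ *volunteers* of type 1. Each volunteer gets $a$, and each other agent gets $b\ge a$. At a profile $\mathbf 1_T$ with $|T|=k+1$, the members of $T$ get at most $ka+b$ in total. For $|S|=k$ and $i\notin S$, SP gives $u_i(\mathbf 1_S)\le u_i(\mathbf 1_{S\cup\{i\}})$. Averaging over the pairs $(S,i)$, we find a profile $\mathbf 1_S$ at which the agents outside $S$ have mean utility at most $(ka+b)/(k+1)$.

For $p>0$, take $a=0$, $b=1$ and $k=n-1$. Only one agent can have positive utility at this profile, and she gets at most $1/n$ instead of 1.

For $p=-q$, take $a=1$, $b=\kappa$ and $k=\lfloor\kappa\rfloor<n$. Then $M_{-q}(u)\le M_1(u)\le2$. The optimum $x$ has $\frac1n\sum_jx_j^{-q}\le\kappa/n+\kappa^{-q}=2\kappa^{-q}$, so its value is at least $2^{-1/q}\kappa$. ∎

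Convexity is essential to the exponent $1/(1+q)$. Take the volunteer environment with $k=a=1$, and forbid lotteries. At each profile $\mathbf 1_{\{i,j\}}$, one of the two agents, say $j$, gets at most 1. By SP she also gets at most 1 at $\mathbf 1_{\{i\}}$. So at some profile $\mathbf 1_{\{i\}}$, at least $(n+1)/2$ agents get at most 1. Letting $b\to\infty$ forces a ratio of at least $((n+1)/2)^{1/q}$, the same order as the max-min mechanism.

Lemma 4 also shows that neither inequality in Theorem 2 can be improved in general.

**Corollary 3.** *The max-min objective has $\rho=R=1$. The welfare function $w=\prod_kL_k^{c_k}$, with $c_k=1/(kH_n)$, has $\rho_1(w)=\rho(w)=H_nR(w)$.*

*Proof.* The first claim follows from the max-min mechanism. For the second, let $x$ be sorted increasingly. Then $h(x)$ is sorted too, and the last step of the proof of Theorem 3 shows that $h_j(x)\ge x_j/j$. Hence $L_k(h(x))\ge L_k(x)/k$, and $R(w)\le\prod_kk^{c_k}$.

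At the input of Lemma 4, number the agents so that $x$ is increasing. Then $L_k(u)/L_k(x)\le u_k/x_k+n/K$. By the weighted AM–GM inequality,
$$\frac{w(u)}{w(x)}\le\Big(\prod_kc_k^{c_k}\Big)\sum_k\Big(\frac{u_k}{x_k}+\frac nK\Big)\le\frac{1+o(1)}{H_n\prod_kk^{c_k}}.$$
Thus $\rho_1(w)\ge H_nR(w)$, and Theorem 2 gives equality. ∎

## 6 Individual rationality

As in [11], suppose that the agents have public outside options $r=r(\theta)$, with $r\in F(s,\theta)$ for all $s$. A mechanism is *individually rational* (IR) if $u\ge r$.

**Corollary 4.** *The upper bounds of Theorems 2 and 4 are achieved by IR, group strategy-proof mechanisms, with the ratio measured against the best IR outcome.*

*Proof.* The regions $\langle\{x\in F(s,\theta):x\ge r\}\rangle$ form an environment. Run the mechanism there. Its output $u$ is dominated by a feasible $x\ge r$, so the coordinatewise maximum of $u$ and $r$ is feasible. This maximum is nondecreasing in $s$ and has welfare at least $w(u)$. ∎

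In Mechanism 2, this only adds the constraints $x\ge r$ to each call.

Mixtures of IR, group strategy-proof mechanisms keep both properties. We may therefore run the IR max-min mechanism with weight $1-\varepsilon$ and the IR version of the mechanism of Theorem 2 with weight $\varepsilon$. The mixture keeps a $1-\varepsilon$ fraction of the max-min value and has ratio at most $H_nR(w)/\varepsilon$ for every $w$. This answers the welfare question of [11] when a small loss in the max-min value is allowed.

## 7 Application: network route allocation

### 7.1 Setting

In the routing model of [11], the nodes form a directed graph and have links of public bandwidth to servers. Each node has a private capacity, which bounds the total flow through it. There are $n$ *users*, and user $i$ downloads a file of size $c_i$ from a specified server. We also allow nodes that download nothing and only forward traffic. Their capacities are private too.

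A user with flow $f_i$ has delay $c_i/f_i$. We take her utility to be the rate $x_i=f_i/c_i$, which represents the same preferences. The feasible rate vectors form a region that is given by a multi-commodity flow program and grows with the capacities. Minimizing the total delay $\sum_i1/x_i$ is the same as maximizing $M_{-1}$.

A user's outside option is her direct link, and we assume that the reported capacities always allow these links to be used in full. Group strategy-proofness means that no joint under-report by any set of nodes shortens any user's delay.

### 7.2 Total delay subject to individual rationality

The max-min mechanism can lose a factor $n$ in total delay, by slowing everyone to the pace of one badly connected user.

**Theorem 5.** *There is a deterministic, IR, group strategy-proof mechanism whose total delay is at most $\sqrt n$ times that of the best IR flow. The ratio $4\sqrt n+2$ is achievable in polynomial time. Conversely, on some network with $n$ users and $O(n^2)$ nodes, every group strategy-proof mechanism has ratio at least $(\sqrt n-1)/4$.*

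*Proof.* The first claim follows from Corollary 4 with $q=1$. A mixture of flows is a flow, so no lottery is needed. The selected rates are nondecreasing in the region, and hence in the capacities of all nodes.

For the second claim, let $k=\lceil\sqrt n\rceil$ and use the scores
$$g_i(x)=\frac{\min\{x_i,L_k(x)\}}{2k}.$$
They can be maximized by linear programming, since $L_k(x)=\max_t\big(kt-\sum_j\max(t-x_j,0)\big)$.

To check compatibility, let $x^*$ have the largest $L_k$ among $x^1,\dots,x^n$. Fewer than $k$ agents have $x^*_i<L_k(x^*)/k$. Put weight $1/(2k)$ on $x^i$ for each such agent, and the remaining weight, which is at least $1/2$, on $x^*$. Every agent then gets at least $g_i(x^i)$.

If $x$ has total delay $C$, the Cauchy–Schwarz inequality gives $1/L_k(x)\le C/k^2$. Hence
$$\sum_i\frac1{g_i(x)}\le\Big(2k+\frac{2n}k\Big)C\le(4\sqrt n+2)\,C .$$
IR is added as in Corollary 4.

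For the lower bound, let $k=\lfloor\sqrt n\rfloor$ and $m=n-k$. We direct arcs from users towards servers. Each user $j$ has a file of size 1 on her own server and no direct link. There are $m$ hubs on a path $1\to2\to\dots\to m$. For each user $j$ and hub $\ell$, there are two relay nodes:

- an *entrance*, on a two-arc path from $j$ to hub $\ell$;
- an *exit*, with an arc from hub $\ell$ and a link of bandwidth 1 to the server of $j$ only.

Users and hubs have capacity 1. Each relay is either open, with capacity 1, or closed, with capacity 0.

Assign distinct users $i_1,\dots,i_m$ to the hubs uniformly at random, and let $S$ be the remaining $k$ users. Open the entrance and exit of $i_\ell$ at hub $\ell$. For each user in $S$, open her entrance at hub 1 and her exit at hub $m$. Close all other relays. Giving rate $1/(2k)$ to the users in $S$ and $1/2$ to the others is feasible, so the optimal total delay is at most $2k^2+2m\le4n$.

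Fix $\ell$, and let $T=S\cup\{i_\ell\}$. Raise the capacities by opening, for every member of $T$, her entrances at hubs $1$ and $\ell$ and her exits at hubs $\ell$ and $m$. Every route of a member of $T$ crosses hub $\ell$, so their rates sum to at most 1.

The raised profile is determined by the users assigned to the other hubs. Given those users, $i_\ell$ is uniform on $T$, so her expected rate at the raised profile is at most $1/(k+1)$. By group strategy-proofness, the same bound holds at the original profile. By convexity, her expected delay there is at least $k+1$.

Summing over $\ell$, some original profile has total delay at least $m(k+1)\ge(n-\sqrt n)\sqrt n$. Dividing by $4n$ gives the bound. ∎

## 8 Conclusion and further work

In convex environments with private resources, one quantity governs what a general reduction can promise an agent: the least per-capita welfare of a group containing her. Strategy-proofness makes it a ceiling in the worst environment, and a group strategy-proof mechanism delivers a $1/H_n$ fraction of it to everyone. This determines the optimal ratio of every symmetric concave welfare function up to $H_n$.

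Several questions remain. Can a polynomial-time mechanism achieve the factor $H_n$ of Theorem 1, in place of the $H_n^2$ of Corollary 2? Is there a comparable formula for asymmetric objectives? What are the exact constants in Theorem 4 for negative exponents?
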